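# Doubly exponential convergence times and arithmetic hardness for spectral clustering coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral clustering coefficient of Arrigo, Higham and Tudisco is the positive eigenvector of a map that sums power means, with exponent $p$, over the triangles of a graph. For rational $p\ge0$ and graphs connected through their triangles, it exists and can be approximated in polynomial time. We prove lower bounds for every $p<-1$, and for every $p\in(-1,0)$ with $2^{-1/p}$ rational. We construct undirected, unweighted, regular graphs of bounded degree on $n$ nodes for which the eigenvector exists and is unique, but the nonlinear power method, started from the constant vector, needs $2^{2^{\Omega(n)}}$ steps to settle the order of two nodes. For rational $p$ this is optimal up to the implied constant. For the same exponents, it is PosSLP-hard to decide whether a regular graph of bounded degree has a positive eigenvector. When one exists, it is PosSLP-hard to approximate it, normalized in the maximum norm, with error below $1/2$.

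**AMS subject classifications.** 47H07, 15A69, 05C82, 68Q17

**Keywords.** Clustering coefficient, power mean, nonlinear power method, Perron–Frobenius theory, PosSLP.

## 1 Introduction and motivation

A spectral clustering coefficient rewards a node for lying in triangles whose other two nodes score highly. In the framework of Arrigo, Higham and Tudisco [1], these two scores are combined by a power mean with a real exponent $p$. Negative exponents have a natural meaning: a triangle is valuable only if both partners are important. The main theorem of [1] asserts existence, uniqueness and convergence of a power method under connectivity assumptions, and the method is proposed as an efficient algorithm. We ask how far these conclusions can be pushed.

For $p\ge0$ they can be made quantitative by standard arguments. The power method needs at most a singly exponential number of steps, and for rational $p$ convex optimization gives a polynomial time algorithm (Theorem 4.1). For $p<0$ a small example shows that existence can fail. One might hope to repair this with a checkable hypothesis, and to retain efficient computation whenever the eigenvector exists.

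We obstruct both hopes for all exponents in
$$
\mathcal P=(-\infty,-1)\ \cup\ \{p\in(-1,0):2^{-1/p}\in\mathbb Q\}.
$$
This set contains $-1/2,-1/3,\dots$ and is dense in the negative half-line.

* The power method can keep two nodes in the wrong order for $2^{2^{\Omega(n)}}$ steps, although their true coefficients differ by a doubly exponential factor (Theorem 5.1). This bound is unconditional.
* Deciding existence is PosSLP-hard. When existence is promised, it is still PosSLP-hard to distinguish a node with the largest coefficient from one whose coefficient is at most $2^{-n}$ times as large (Theorem 6.1).

The results concern the purely second order model, which is the case $\alpha=0$ in [1]. They hold on undirected, unweighted, regular graphs whose degree depends only on $p$. They also hold for all four triangle tensors of [1], including the Watts–Strogatz tensor.

The constructions exploit an asymmetry within a single triangle. Suppose that two of its nodes have score $t\ll1$ and the third has score $1$. The triangle adds a term of order $t$ to the growth rate of the large node. Its contribution to the growth rate of each small node falls short of a fixed constant by a term of order $t^{|p|}$. When $p\ne-1$, balancing these terms along a chain repeatedly raises a small number to a power. It also lets an undirected graph evaluate a directed circuit.

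Section 2 gives background, and Section 3 introduces a model from which all our graphs are built. Section 4 treats existence and upper bounds. Sections 5 and 6 contain the two lower bounds, and Section 7 concludes.

## 2 Background and related work

### 2.1 Notation

Graphs $G=(V,E)$ are simple and undirected, with $n\ge3$ nodes. We call $G$ *triangle-connected* if the edges lying in triangles form a connected spanning subgraph. We call it *plain* if, in addition, it is regular and each edge lies in at most one triangle.

Operations on vectors are entrywise. The *spread* of $x>0$ is $\Delta(x)=\max_i x_i/\min_i x_i$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$.

### 2.2 Spectral clustering coefficients

Let $\mu_p(a,b)=((a^p+b^p)/2)^{1/p}$, with $\mu_0(a,b)=\sqrt{ab}$, and put
$$
T_p(x)_i=\sum_{j,l}T_{ijl}\,\mu_p(x_j,x_l).
$$
Here $T_{ijl}=0$ unless $i,j,l$ form a triangle. On triangles, the four choices in [1] are as follows.

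* The binary tensor $T_B$ equals $1$.
* The random walk tensor $T_W$ is the reciprocal of the number of triangles containing the edge $jl$.
* The Watts–Strogatz tensor $T_C$ equals $1/(\deg i\,(\deg i-1))$.
* The local closure tensor $T_L$ is the reciprocal of the number of paths of length two starting at $i$.

On a plain graph these tensors are proportional, so our constructions need only consider $T_B$. We study positive solutions $x^*$ of $T_p(x)=\lambda x$ and the power method $x_{k+1}=T_p(x_k)/\|T_p(x_k)\|_\infty$.

Triangle-connectivity gives the hypotheses of [1, Theorem 4.1]. The existence proof there uses that $\mu_p(a,b)\to\infty$ as $b\to\infty$, which requires $p\ge0$. For $p<0$ we have $\mu_p(a,b)\le2^{-1/p}\min\{a,b\}$, and the conclusion can fail.

For example, take $T_B$ on a clique of size $r$ with a triangle attached at one node. The equation at the clique node of least score gives $\lambda\ge(r-1)(r-2)$. The equation at the higher scoring outer node gives $\lambda\le2^{1-1/p}$. For large $r$ there is no positive eigenvector.

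### 2.3 Complexity of nonlinear eigenproblems

Gaubert and Gunawardena [9] and Akian, Gaubert and Hochart [2] give combinatorial sufficient conditions for a positive eigenvector. Lins [14] characterizes a nonempty bounded eigenspace through one spectral inequality for each subset of coordinates. Lemmens and White [13] prove an exponential lower bound for a particular detection algorithm. Theorem 6.1 concerns the detection problem itself.

The closest lower bounds that we know use directed structures. Friedland and Gaubert [8] approximate the spectral radius of a weakly irreducible nonnegative tensor in polynomial time. They also exhibit a partially symmetric tensor whose positive eigenvector has doubly exponential spread. That obstruction concerns output length, and does not apply to additive approximation of a normalized vector. Hansen, Ibsen-Jensen and Miltersen [11] prove doubly exponential bounds for value iteration in concurrent reachability games. We know of no earlier bound of this kind for a fully symmetric tensor.

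*PosSLP* asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive [3]. The sum of square roots problem reduces to it. It is not known to lie in NP, and [6] gives conditional evidence of its intractability.

Etessami and Yannakakis [7] showed that even coarse approximation of a fixed point can be PosSLP-hard, by evaluating a circuit and amplifying the sign of its output. We follow that general plan. Lemma 6.2 adapts known devices, namely representing numbers by differences and multiplying through a quadratic Taylor term; see in particular Tarasov and Vyalyi [15]. Our contribution is to carry out evaluation and amplification in an undirected graph, where every gate also acts on its inputs.

## 3 General template model

### 3.1 Specifying the model

Fix $p\in\mathcal P$ and set
$$
q=-p,\qquad \kappa=2^{1/q},\qquad \gamma=\max\{q,1/q\}>1,\qquad \beta=(1+\gamma)/2 .
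$$
The following variables $X$ and functions $\psi,\phi,\chi$ let us treat the two parts of $\mathcal P$ together.

| | Case I: $p<-1$ | Case II: $-1<p<0$ |
|---|---|---|
| $X$ | $x$ | $x^{-q}$ |
| $\psi(t)$ | $t$ | $2\kappa\,(1-(1+t)^{-1/q})$ |
| $\phi(t)$ | $2\kappa\,(1-(1+t^q)^{-1/q})$ | $t^{1/q}$ |
| $\chi(r)$ | $1+r/(18\kappa)$ | $(1-r/(36\kappa))^{-q}$ |

In both cases $\psi$ and $\phi$ increase strictly from $0$. On $(0,1]$ we have $\psi'\asymp1$ and $\phi'\asymp t^{\gamma-1}$. More precisely, there are constants $c_1,c_2>0$ with
$$
\psi'(t)=c_1(1+O(t)),\qquad \phi'(t)=c_2\gamma t^{\gamma-1}(1+O(t)). \tag{1}
$$

For $j\ge0$ define
$$
U_j=B^{-1}(B\sigma)^{\gamma^j},\qquad L_j=B(\sigma/B)^{\gamma^j},\qquad \omega_j=\psi^{-1}(U_j).
$$
Thus $U_0=L_0=\sigma$, $U_{j+1}=B^{\gamma-1}U_j^\gamma$ and $L_{j+1}=B^{1-\gamma}L_j^\gamma$. By (1), we can fix first a large $B>1$ and then a small $\sigma>0$ so that, for all $j$,
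$$
9\phi(2\omega_j)\le U_{j+1},\qquad \phi(\psi^{-1}(L_j/36))\ge L_{j+1}, \tag{2}
$$
$$
U_{j+1}\le L_j^\beta\le L_j/4,\qquad \omega_j\le U_j^{1/2}\le 1/2, \tag{3}
$$
and so that
$$
\phi'(t)\le\psi'(t),\qquad 18\phi(2t)\le t\min_{[0,1]}\psi'\qquad(0<t\le\sigma^{1/2}). \tag{4}
$$
The first inequality in (3) holds once $(B\sigma)^\gamma\le(\sigma/B)^\beta$. We also require $18\kappa-\sigma$ to be rational. The three sequences decrease, and $\log(1/U_j)\asymp\log(1/L_j)\asymp\gamma^j$.

**Definition 3.1.** A *template* is a connected acyclic digraph with at least one arc and with arc weights $w_{vu}\ge1$, in which each vertex has total out-weight at most $9$ and total in-weight at most $18$. A vertex with no outgoing arc is a *terminal*, and one with no incoming arc is a *source*. The template is *full* if its weights are integers and every non-terminal has out-weight $9$. We write $d(v)$ for the length of a shortest directed path from $v$ to a terminal.

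For a positive vector $X$ on a template, the *ratio* of an arc $v\to u$ is $t_{vu}=X_v/X_u$. Define
$$
f_v=\sum_{u\to v}w_{uv}\psi(t_{uv}),\qquad
g_v=\begin{cases}\sigma&\text{if }v\text{ is a terminal},\\ \sum_{v\to u}w_{vu}\phi(t_{vu})&\text{otherwise},\end{cases}
\qquad r_v=f_v-g_v .
$$
These quantities also make sense on the support of a vector $X\ge0$, provided that the support is closed under following arcs.

**Definition 3.2.** A nonzero $X\ge0$ with such a support is a *partial equilibrium* with *defect* $\delta$ if $r_v(X)=-\delta$ throughout its support. It is an *equilibrium* if $X>0$.

### 3.2 From templates to graphs

**Proposition 3.3.** From a full template with $N$ vertices one can construct, in polynomial time, a plain graph whose nodes form $N$ classes indexed by the vertices. The degree and the common class size depend only on $p$. The map $T_p$ preserves positive vectors that are constant on classes. In the variables $X$, it acts on them as a constant multiple of
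$$
\Phi(X)_v=X_v\,\chi(r_v(X)).
$$

*Proof.* Put $\sigma_v=\sigma$ at terminals and $\sigma_v=0$ elsewhere. In terms of the total out-weight and in-weight of $v$, let
$$
\ell_v=2\kappa(9-\mathrm{out}(v))-\sigma_v\ \text{ in Case I},\qquad 
\ell_v=2\kappa(18-\mathrm{in}(v))+\sigma_v\ \text{ in Case II}.
$$
These numbers belong to a fixed finite set of nonnegative rationals, and are positive at terminals. Fix a positive integer $M_0$ making every $M_0\ell_v/3$ an integer.

Take two copies of the template, and call their vertices *sites*. Replace each arc $v\to u$ by $M_0w_{vu}$ *links*. Each has base $v$ and apex $u$ in Case I, and base $u$ and apex $v$ in Case II. At each site $v$, add $M_0\ell_v/3$ links with base $v$ whose apex is the other copy of $v$. The resulting multigraph is connected and has bounded degree.

Replace each site $v$ by the nodes $(v,z)$, $z\in\mathbb Z_P$, where $P$ is a prime. Give each link $e$ two labels $\xi_e,\xi'_e$, regarded as belonging to its base. If $e$ has base $v$ and apex $u$, insert the triangles
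$$
\{(v,z),\ (v,z+\xi_e),\ (u,z+\xi'_e)\},\qquad z\in\mathbb Z_P. \tag{5}
$$
A link adds $4$ to the degrees at its base and $2$ to those at its apex. Raise all degrees to a fixed even constant by giving sites further labels $\xi$, each contributing the edges $(v,z)(v,z+\xi)$.

Choose labels greedily from a bounded set of powers of $10$, so that labels belonging to equal or adjacent sites are distinct. Take $P$ larger than ten times the largest element of this set. A closed walk of length at most three gives a combination of distinct labels, with coefficients in $[-3,3]$, that vanishes modulo $P$. All its coefficients must therefore vanish. In particular, the listed edges are distinct.

An edge within a site contributes a single signed label, so three such edges cannot form a triangle. If a triangle uses an edge involving $\xi'_e$, a second edge from $e$ must cancel that label. These two edges leave $\pm\xi_e$, which determines the third. Thus (5) lists all triangles, and they are edge-disjoint. Since $P$ is prime, triangle edges connect the nodes of each base site. It follows that the graph is plain.

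A class consists of the nodes of both copies of a vertex. A link places each base node in two triangles and each apex node in one. Using
$$
2\mu_p(a,b)/a=2\kappa\,(1+(a/b)^q)^{-1/q},
$$
we find, for a node $i$ in class $v$,
$$
\frac{T_p(x)_i}{2M_0x_i}=18\kappa+r_v(X)\ \text{ in Case I},\qquad 
\frac{T_p(x)_i}{2M_0x_i}=36\kappa-r_v(X)\ \text{ in Case II}.
$$
This is the stated formula. ∎

In particular, for a full template, $\Phi$ is order preserving and equilibria give positive eigenvectors.

## 4 Existence, uniqueness and computation

### 4.1 Upper bounds for general graphs

We first record the upper bounds against which our results should be measured. The methods are standard, and the convex program below is of the type used in [8].

**Theorem 4.1.** Fix $p\in\mathbb R$. Let $G$ be triangle-connected, let $T$ be one of the four tensors, and let $0<\varepsilon\le1/2$.

1. If a positive eigenvector $x^*$ exists, it is unique up to scale and the power method converges to it from every $x_0>0$. For $x_0=\mathbf 1$, we have $\log\Delta(x_k/x^*)\le\varepsilon$ after $(n\Delta(x^*))^{O(n)}\log(1/\varepsilon)$ steps.
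2. If $p\ge0$, then $x^*$ exists and $\Delta(x^*)\le n^{8n}$. If $p$ is also rational, $x^*$ can be computed with entrywise relative error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.
3. If $p<0$ is rational and $x^*$ exists, then $\Delta(x^*)\le2^{2^{O(|E|)}}$.

*Proof.* (1) The nonzero entries of $T$ lie in $[n^{-2},1]$. The Jacobian of $\Psi(\xi)=\log T_p(e^\xi)$ is row stochastic, and its entries on triangle edges are at least $\frac12n^{-4}\Delta(e^\xi)^{-1-|p|}$.

Put $e_k=\log(x_k/x^*)$. Up to a constant vector, $e_{k+1}=W_ke_k$, where $W_k$ averages the Jacobian over the segment from $\log x^*$ to $\log x_k$. Hence the oscillation $\max e_k-\min e_k$ does not increase, and all spreads along these segments are at most $\Delta(x^*)\Delta(x_0/x^*)$.

Any two nodes are joined by a walk of exactly $n$ triangle edges. A product of $n$ successive matrices $W_k$ therefore has all entries at least $(n\Delta(x^*)\Delta(x_0))^{-O(n)}$. It reduces the oscillation by at least that fraction. This proves convergence, the step bound and uniqueness.

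(2) The existence proof of [1], based on [9], applies. We have $\lambda\le n^2$ and $\mu_p\ge\mu_0$. For a triangle $ijl$ this gives
$$
n^4x^*_i\ge(x^*_jx^*_l)^{1/2},\qquad n^4x^*_l\ge(x^*_ix^*_j)^{1/2}.
$$
Thus $x_j^*\le n^8x_i^*$, which bounds the spread.

Each $\Psi_i$ is convex, and $\max_i(\Psi_i(\xi)-\xi_i)$ takes the value $\log\lambda$ at $\log x^*$. For rational $p$, the ellipsoid method [10] on the box $\|\xi\|_\infty\le 8n^2$ finds a point $\xi$ with value at most $\log\lambda+\varepsilon'$, in time polynomial in $n$ and $\log(1/\varepsilon')$.

Shift $e=\xi-\log x^*$ to have minimum zero. Convexity gives $We\le e+\varepsilon'\mathbf 1$, where $W$ is the Jacobian at $\log x^*$. Hence $e_j\le(e_i+\varepsilon')/W_{ij}$ on triangle edges, and $\max e\le n^{O(n^2)}\varepsilon'$. It suffices to take $\varepsilon'=n^{-Cn^2}\varepsilon$.

(3) Write $p=-a/b$ with positive integers $a,b$. Put $x_i=y_i^b$ with $y_i\ge1$, and $\mu_p(x_i,x_j)=z_{ij}^b$, where $z_{ij}\ge0$ and $z_{ij}^a(y_i^a+y_j^a)=2y_i^ay_j^a$. The eigenproblem becomes a system of $O(|E|)$ polynomial conditions in $O(|E|)$ variables, with bounded degrees and integer coefficients of polynomial bit length.

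A feasible system of $O(k)$ polynomial conditions of bounded degree in $k$ variables, with bit length $\tau$, has a solution of norm at most $2^{\tau2^{O(k)}}$ [5]. Uniqueness gives the claim. ∎

Iterates from $\mathbf 1$ in the graph of Proposition 3.3 are constant on classes. By part (1), this graph has a positive eigenvector if and only if its template has an equilibrium.

### 4.2 Equilibria of templates

We return to $p\in\mathcal P$.

**Lemma 4.2.** Let $X$ be a partial equilibrium with defect $\delta$, and let $v$ be in its support.

1. We have $\delta>0$ and $f_v+\delta=g_v\le U_{d(v)}$. Every arc into $v$ has ratio at most $\omega_{d(v)}$.
2. If $g_v\ge L_j$ and $\delta\le2U_{j+1}$, then $f_v\ge L_j/2$, and $v$ has an in-neighbour $u$ in the support with $g_u\ge L_{j+1}$.

*Proof.* At a vertex of the support with no in-neighbour in the support, $\delta=g>0$. For the rest of (1), use induction backwards from the terminals, where $g=U_0$. Each out-neighbour $u$ of a non-terminal $v$ has $d(u)\ge d(v)-1$, so $g_v\le9\phi(\omega_{d(v)-1})\le U_{d(v)}$. An incoming ratio $t$ then satisfies $\psi(t)\le f_v\le U_{d(v)}$.

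For (2), the inequalities (3) give $f_v\ge L_j/2$. Some incoming ratio therefore has $\psi(t)\ge L_j/36$, and the second inequality in display (2) applies. ∎

**Lemma 4.3.** Let $Y>0$ be a vector on a template with all ratios below $1$.

1. The defect of any equilibrium satisfies $\min_v r_v(Y)\le-\delta\le\max_v r_v(Y)$. In particular, all equilibria have the same defect.
2. There is a partial equilibrium, independent of $Y$ and called *maximal*, whose defect satisfies $-\delta\ge\min_v r_v(Y)$. The inequality is strict unless $r(Y)$ is constant.

*Proof.* For (1), at a vertex maximizing $X_v/Y_v$ we have $r_v(X)\le r_v(Y)$. The reverse holds at a minimizing vertex.

For (2), temporarily redefine $\psi(t)=\psi(1)t$ and $\phi(t)=\phi(1)$ for $t>1$. For large $K$, the map $F(X)_v=X_v(K+r_v(X))$ extends to a continuous, order preserving, homogeneous self-map of the closed orthant. Such a map has a nonzero eigenvector $X\ge0$ with eigenvalue $\rho=\lim_k\|F^k\|^{1/k}$ [12, Corollary 5.4.2].

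If $v\to u$ and $X_v>0$, then $F(X)_u>0$, so $X_u>0$. Thus $X$ is a partial equilibrium for the modified functions, with defect $K-\rho$. The proof of Lemma 4.2(1) still applies and shows that its ratios are below $1$. The modification therefore has no effect at $X$ or $Y$. Iterating $F(Y)\ge(K+\min_v r_v(Y))Y$ gives the inequality.

Suppose that $r(Y)$ is not constant, and let $r_*$ be its minimum. Slightly increasing $Y_v$ at a vertex with $r_v>r_*$ preserves that inequality and strictly increases $r$ at every neighbour. By connectivity, repeating this makes every $r_v$ exceed $r_*$. This proves strictness. ∎

Call $Y>0$ *standard* if every arc into every vertex $u$ has ratio $\omega_{d(u)}$. For such a vector, $g_v\le U_{d(v)}$ everywhere, and $f_v\ge U_{d(v)}$ except at sources. If a template has a standard vector and a single source $s$, its maximal partial equilibrium therefore satisfies
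$$
\delta\le U_{d(s)}. \tag{6}
$$

## 5 Example network with doubly exponential convergence time

**Theorem 5.1.** Fix $p\in\mathcal P$. For every $n$ in an infinite arithmetic progression there is a plain graph on $n$ nodes, of degree depending only on $p$, with a positive eigenvector $x^*$ and nodes $i,j$ such that
$$
x_j^*/x_i^*\le2^{-2^{cn}},
$$
whereas for every $x_0>0$ the power method satisfies
$$
\frac{(x_k)_j}{(x_k)_i}\ge\frac1{\Delta(x_0)}\Big(\frac{k}{Cn}\Big)^{cn}
\qquad\text{whenever } Cn\le k\le2^{2^{cn}} .
$$
If $p<-1$, node $i$ has the largest coefficient in the graph.

*Proof.* Let $m$ be large and even. Our template is a tree directed away from a source $s$. A path of $m$ arcs leads from $s$ to a vertex $h$, where two branches begin.

* The first is a path with $10m$ further vertices. A terminal is attached to every $m$th vertex, and $a$ is the last of these terminals.
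* The second is a path with $2m$ further vertices, ending in a terminal $b$.

A single outgoing arc has weight $9$, and a pair has weights $8$ and $1$. The template is full and has $N=13m+11$ vertices. We have $d(s)=2m+1$, while $d(v)\le2m$ elsewhere.

*The limit.* A standard vector exists on any tree, so the maximal partial equilibrium $X$ has $\delta\le U_{2m+1}$. Applying Lemma 4.2(2) backwards from a nearest terminal gives $g_v\ge L_{d(v)}$ on the support. One more application shows that the support contains the parent of each of its vertices other than $s$. It thus contains $s$, and so $X>0$.

For $v\ne s$ we now have $L_{d(v)}/2\le f_v\le U_{d(v)}$. The ratio $t$ of the arc into $v$ satisfies $\log(1/t)\asymp\gamma^{d(v)}$. Consequently $\log(X_b/X_h)\ge c\gamma^{2m}$, while $\log(X_v/X_h)=O(m\gamma^m)$ throughout the first branch. Hence $X$ is largest at $b$, and
$$
\log(X_b/X_a)\ge c\gamma^{2m}. \tag{7}
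$$

*A lower bound on the iterates.* Note that $\log\chi(r)/r\asymp1$ for $0<|r|\le1$. Put $\tau_k=\sigma k_0/(k+k_0)$, where $k_0$ is a large constant multiple of $N$. Define $Y^k$ by giving the arc into $v$ the ratio $\omega_{d(v)}+\tau_k\le1$, and fixing the scales by
$$
\max_vY^0_v=1,\qquad Y^{k+1}_s=\Phi(Y^k)_s .
$$

Let $c_3=\min_{[0,1]}\psi'$. For $v\ne s$ we have $f_v(Y^k)\ge U_{d(v)}+c_3\tau_k$. Since $\phi(\omega+\tau)\le\phi(2\omega)+\phi(2\tau)$, displays (2) and (4) give, for every $v$,
$$
g_v(Y^k)\le U_{d(v)}+9\phi(2\tau_k)\le U_{d(v)}+c_3\tau_k/2 .
$$
Thus $r_v(Y^k)\ge c_3\tau_k/2$ for $v\neq s$. Also $Y_s^{k+1}\le Y_s^k$, so for $v\ne s$ our choice of $k_0$ gives
$$
Y_v^{k+1}/Y_v^k\le(\tau_k/\tau_{k+1})^N\le e^{N/(k+k_0)}\le\chi(r_v(Y^k)).
$$
Therefore $Y^{k+1}\le\Phi(Y^k)$, and by induction $Y^k\le\Phi^k(\mathbf 1)$.

Let $m\le k\le1/U_{m/2}$. We have $Y_s^0\ge\sigma^N$. Since $\gamma>1$, we also have $\sum_l\tau_l^\gamma=O(m)$. Hence
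$$
Y_s^k\ge\sigma^N\exp\Big(-O\Big(kU_{2m+1}+\sum_l\tau_l^\gamma\Big)\Big)\ge e^{-O(m)} .
$$
At least $5m$ arcs on the path to $a$ enter a vertex with $d(v)\ge m/2$. Each has ratio $O(m/k)$ in $Y^k$, so
$$
\Phi^k(\mathbf 1)_a\ge e^{-O(m)}(k/m)^{5m}. \tag{8}
$$

*An upper bound on the iterates.* For $v$ at distance $l$ from $s$, set $Z_v^k=(k+N)^l/(c_4^l\,l!)$, where $c_4$ is a small constant. Then $Z^0\ge\mathbf 1$, and the arc into $v$ has ratio $c_4l/(k+N)$. It follows that
$$
\chi(r_v(Z^k))\le e^{l/(2(k+N))}\le Z_v^{k+1}/Z_v^k .
$$
Thus $\Phi^k(\mathbf 1)\le Z^k$. As $b$ is at distance $3m$ from $s$,
$$
\Phi^k(\mathbf 1)_b\le e^{O(m)}(k/m)^{3m}\qquad(k\ge m). \tag{9}
$$

Apply Proposition 3.3, so that $n$ is a fixed multiple of $13m+11$. In Case I, take $i$ in class $b$ and $j$ in class $a$. In Case II, interchange them and recall that $x=X^{-1/q}$ with $1/q>1$. Then (7)–(9) prove the theorem for $x_0=\mathbf 1$. By monotonicity and homogeneity, starting from $x_0$ changes any ratio of entries by at most a factor $\Delta(x_0)$. ∎

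For $p<-1$ and $x_0=\mathbf 1$, the error in the maximum norm is thus at least $1-2^{-cn}$ throughout $2Cn\le k\le2^{2^{cn}}$. For rational $p\in\mathcal P$, Theorem 4.1(1) and (3) give the matching upper bound $2^{2^{O(n)}}\log(1/\varepsilon)$ on triangle-connected graphs of bounded degree that have a positive eigenvector.

## 6 Hardness of existence and approximation

We now turn from the power method to arbitrary algorithms.

**Theorem 6.1.** Fix $p\in\mathcal P$. The following problems are PosSLP-hard under polynomial time many-one reductions, even for plain graphs of a fixed degree depending only on $p$.

1. Decide whether $T_p$ has a positive eigenvector.
2. It is promised that a positive eigenvector $x^*$ exists, normalized by $\|x^*\|_\infty=1$. Two nodes are given, one with coefficient $1$ and the other with coefficient at most $2^{-n}$. Decide which is which.

In particular, approximating $x^*$ in the maximum norm with any fixed error below $1/2$ is PosSLP-hard.

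The reductions use only finitely many integer constants depending on $p$, so they make sense for irrational $p$ too.

### 6.1 Circuits of means

Let $\theta=1/(1+\gamma)$. A *mean circuit* has the inputs $1$ and $1/2$ in its first layer. Each later gate applies $\mu_1$ or $\mu_\theta$ to two values from the preceding layer. The last layer consists of two gates $a,b$. We write $y_u\in[1/2,1]$ for the value at $u$.

**Lemma 6.2.** From a straight-line program computing an integer $I$, one can construct in polynomial time a mean circuit and a polynomially bounded integer $M$ such that $|y_a-y_b|\ge2^{-2^M}$, and $y_a>y_b$ if and only if $I>0$.

*Proof.* Replace $I$ by $2I-1$, so that $I\neq0$. We first compute a positive multiple of $I$ by a layered program with input $1$. Each layer will consist entirely of operations $(\pm z\pm z')/2$ or entirely of squarings.

We maintain a common positive multiple of all integers computed so far, including $0$ and $1$. For an addition or subtraction, average all other values with $0$. For a multiplication, use
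$$
\frac{zz'}2=\frac12\Big[\Big(\frac{z+z'}2\Big)^2-\Big(\frac{z-z'}2\Big)^2\Big],
$$
and multiply all other values by the representative of $1$. Values in layer $j$ lie in $[-1,1]$ and are multiples of $2^{-2^j}$. If the depth is $J$, the output thus has modulus at least $2^{-2^J}$.

For $y,y'\in[1/2,1]$, Taylor expansion gives
$$
\mu_1(y,y')-\mu_\theta(y,y')=\frac{1-\theta}{8\mu_1(y,y')}(y-y')^2\,(1+O(|y-y'|)). \tag{10}
$$
The left side lies between $c(y-y')^2$ and $(y-y')^2/4$, the upper bound following from $\mu_\theta\ge\mu_0$. Apply the operation $(y,y')\mapsto(\mu_1(y,y'),\mu_\theta(y,y'))$ to the inputs $J'$ times. The resulting pair $(y_0,y_0')$ has difference $S_0$ with $2^{-O(2^{J'})}\le S_0\le2^{-2^{J'}}$.

Let this pair represent the input $1$. Simulate negation by swapping a pair, averaging by averaging pairs entrywise, and squaring by the operation above. All later values lie in $[y_0',y_0]$. By (10), squaring sends a difference $e$ to $Ae^2(1+O(S_0))$, where $A=(1-\theta)/(8y_0)$.

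Put $S_{j+1}=S_j$ at averaging layers and $S_{j+1}=AS_j^2$ at squaring layers. Differences divided by $S_j$ approximate the program's values with a maximum error $e_j$. Here $e_0=0$, and $e_{j+1}\le3e_j+O(S_0)$ while $e_j\le1$. Taking $J'=J+C$ gives $e_J\le2^{-2^J-1}$. The output pair therefore has the correct sign, and its difference has modulus at least $2^{-O(2^{J+J'})}$. ∎

By inserting layers of copy gates $\mu_1(y,y)$, we may assume that each value is used as an argument at most four times. We also delete gates that do not lead to an output. Let $D$ be the resulting number of layers.

### 6.2 Encoding a circuit in an eigenvalue

For integers $m,R$ and $\nu\in[0,1]$, define a template $H_\nu$ as follows. Some of its vertices are called *hubs*.

* Begin with $s\to s'\to h$, with weights $8$ and $9$. The vertex $h$ is a hub.
* Represent each input or gate by a hub. It receives arcs of weight $9$ from two new vertices, its *relays*.
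* The relays of the input $1$ each receive weight $2$ from $h$. Those of the input $1/2$ each receive weight $1$ from $h$.
* For a $\mu_1$ gate, each relay receives weight $1$ from the hub of each argument. For a $\mu_\theta$ gate, one relay receives weight $2$ from the first argument, and the other receives weight $2$ from the second. Parallel arcs are merged.
* Add a path of hubs $z_0\to z_1\to\dots\to z_{R+n_0+1}=o$ with weights $8$, where $n_0$ counts the earlier hubs. Add $a\to z_0$ with weight $1+\nu$, and $b\to z_0$ with weight $2-\nu$.

Call the part built so far the *core*. Finally, give each hub its own *tail*, a path of $m$ arcs ending in a terminal. All tail arcs have weight $9$, except that the first has weight $1$ when the hub is not $o$.

We have $d=m$ at hubs, $d=m+1$ at relays and at $s'$, and $d(s)=m+2$. The core is arranged in levels, every core arc joins consecutive levels, and $d$ is constant on each level. A standard vector therefore exists.

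**Lemma 6.3.** Every partial equilibrium of $H_\nu$ with $\delta\le2U_{m+2}$ is positive. Consequently, $H_\nu$ has an equilibrium, with defect $\delta_\nu\le U_{m+2}$.

*Proof.* The support contains a terminal. Applying Lemma 4.2(2) backwards along tails shows that it contains a hub, and that all its hubs have $g\ge L_m$. Choose one of these hubs at the lowest possible level.

Two more applications give an in-neighbour $v$ in the support which itself has an in-neighbour in the support. Thus $v$ is not a source. If $v$ were a hub or relay, the support would contain a lower hub. Hence $v=s'$. The support contains $s$, and so it contains everything. The final assertion follows from (6). ∎

Let $N$ be the number of vertices of $H_\nu$, and put $\eta=U_m^{\min\{1,\beta-1\}}$.

**Lemma 6.4.** There is an integer $C_0\ge\gamma^2$, depending only on $p$, with the following property. Suppose that $m\ge C$, $N\le\eta^{-1/2}$ and $|y_a-y_b|\ge\eta^{1/4}$. Then $\delta_0-\delta_1$ has the sign of $y_a-y_b$, and
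$$
|\delta_0-\delta_1|\ge\Gamma:=U_m^{C_0D}.
$$

*Proof.* Let $X$ be an equilibrium of $H_\nu$, with defect $\delta=\delta_\nu$. Put $\epsilon=f_h$, so that $L_m/2\le\epsilon\le U_m$.

*The hubs are almost identical.* Every core ratio is at most $\omega_m=O(\eta)$. The ratios along a tail are determined by $\delta$, by solving backwards from the terminal. Thus the tails contribute equally to $g_u$ at all hubs $u\ne o$. The core arcs contribute at most $U_{m+1}\le L_m^\beta=O(\eta\epsilon)$. Hence
$$
f_u=\epsilon(1+O(\eta))\quad\text{for all hubs }u\neq o,\qquad \delta\le U_{m+2}=O(\eta\epsilon^\gamma). \tag{11}
$$

*The equilibrium evaluates the circuit.* Let a hub $u$ have relays $v_1,v_2$. Put $t_l=X_{v_l}/X_u$ and $\Sigma_l=\sum_{v\to v_l}w_{vv_l}X_v$. By (1) and (11),
$$
9c_1(t_1+t_2)=\epsilon(1+O(\eta)),\qquad 
c_1\Sigma_l/X_u=t_l\,(9\phi(t_l)-\delta)(1+O(\eta)). \tag{12}
$$

Suppose that $1/4\le\Sigma_1/\Sigma_2\le4$. The larger $t_l$ is of order $\epsilon$, so the corresponding $\Sigma_l/X_u$ is of order $\epsilon^{1+\gamma}$. The other $\Sigma_l/X_u$ is comparable, and is $O(t_l^{1+\gamma})$. Thus both $t_l$ are of order $\epsilon$.

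We can now absorb $\delta$ into the error in (12), obtaining $t_l=(c_1\Sigma_l/(9c_2X_u))^\theta(1+O(\eta))$. Adding these two relations yields
$$
X_u=\Lambda\,\mu_\theta(\Sigma_1/2,\Sigma_2/2)\,(1+O(\eta)),
$$
where $\Lambda$ does not depend on $u$.

Means are monotone and homogeneous. By induction, a hub $u$ in layer $j$ of the circuit therefore has $X_u=\Lambda^jX_hy_u\,e^{O(j\eta)}$. Since $j\eta\le\eta^{1/2}$, this also maintains the assumption on $\Sigma_1/\Sigma_2$.

In particular, the ratios $t_a,t_b$ of the two arcs into $z_0$ satisfy
$$
t_a\asymp t_b\asymp\epsilon,\qquad t_a/t_b=y_a/y_b+O(N\eta). \tag{13}
$$
At each relay and at $s'$ we have $f\asymp\epsilon^\gamma$, and the incoming ratios are comparable. Every arc on a path from $s$ to $z_0$ thus has ratio at least $c\epsilon^\gamma$.

*The defect detects the output.* Let $Q_{vu}=\partial r_v/\partial\log X_u$. The rows of $Q$ sum to zero. An arc $v\to u$ with weight $w$ and ratio $t$ gives
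$$
Q_{uv}=wt\psi'(t),\qquad Q_{vu}=wt\phi'(t).
$$
Thus $Q$ generates an irreducible Markov chain, with stationary distribution $\pi$, say. Its kernel is spanned by $\mathbf 1$, and $\mathbf 1$ is not in its range. After fixing $X_s$, the implicit function theorem shows that $\delta_\nu$ is continuously differentiable. Differentiating $r=-\delta_\nu\mathbf 1$ and multiplying by $\pi$ gives
$$
-\frac{d\delta_\nu}{d\nu}=\pi_{z_0}\big(\psi(t_a)-\psi(t_b)\big)-\pi_a\phi(t_a)+\pi_b\phi(t_b). \tag{14}
$$

On core arcs, replace the two rates by $wc_1t$ and $wc_2\gamma t^\gamma$. Each changes by a factor $1+O(\eta)$. The modified chain is reversible, with a stationary distribution $\tilde\pi$ satisfying
$$
\tilde\pi_u/\tilde\pi_v=(c_2\gamma/c_1)\,(X_v/X_u)^{\gamma-1} \tag{15}
$$
on core arcs $v\to u$. Indeed, these conditions are consistent because core arcs join consecutive levels, and the tails create no cycles.

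The Markov chain tree theorem [4] makes each stationary probability proportional to a sum, over rooted spanning trees, of products of $N-1$ rates. Hence $\pi_v=\tilde\pi_v(1+O(N\eta))$. By (15), $\tilde\pi_ac_2t_a^\gamma=\tilde\pi_{z_0}c_1t_a/\gamma$, and likewise for $b$. Substituting into (14) and using (13), we obtain
$$
-\frac{d\delta_\nu}{d\nu}=c_1\Big(1-\frac1\gamma\Big)\tilde\pi_{z_0}\,t_b\Big(\frac{y_a}{y_b}-1+O(N\eta)\Big). \tag{16}
$$

By (4) and (15), $\tilde\pi$ does not increase along arcs, so $\tilde\pi_s\ge1/N$. A path from $s$ to $z_0$ has $2D+3$ arcs, which gives $\tilde\pi_{z_0}\ge\epsilon^{O(D)}/N$. Also $\epsilon\ge U_{m+1}\ge U_m^\gamma$, while $1/N$ and $|y_a-y_b|$ are at least $U_m$.

Finally, $N\eta\le\eta^{1/4}|y_a-y_b|$, so the error in (16) is negligible. Thus (16) has the sign of $y_a-y_b$ and modulus at least $U_m^{O(D)}$. Integrating over $\nu$ completes the proof. ∎

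### 6.3 Amplifying the difference

*Proof of Theorem 6.1.* Take the circuit from Section 6.1 and set $R=4C_0D$. Let $m$ be a large constant multiple of $M$ plus the circuit size. Then $N=O(m^2)$ and $\log(1/\eta)\asymp\gamma^m$, so Lemma 6.4 applies. Thus $|\delta_0-\delta_1|\ge\Gamma$, and $I>0$ exactly when $\delta_1<\delta_0$. Note that $\Gamma\le U_m^{\gamma^2}\le U_{m+2}$.

Take disjoint copies of $H_0$ and $H_1$, marking their vertices by superscripts. Within each copy, if the $l$th of the first $n_0$ hubs has out-weight below $9$, join it to $z_{R+l}$ with the missing weight. Only the two sources now lack out-weight. We complete the construction in two ways, using arcs of weight $1$:

* $\mathcal E$ has the arcs $s^1\to o^0$ and $s^0\to o^0$;
* $\mathcal A$ has the arcs $s^1\to o^0$ and $s^0\to o^1$.

Both are full templates, and all hubs still have $d=m$.

Consider an equilibrium of $H_\nu$, or a partial equilibrium of $\mathcal E$ or $\mathcal A$ that is positive on a given copy. Its ratios are below $1$, and $X_{z_0}/X_{z_R}\le\omega_m^R\le\Gamma^2$. Therefore
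$$
X_s/X_o\le\Gamma^2, \tag{17}
$$
and each added arc within the copy has ratio at most $\Gamma^2$. Such arcs change each $r_v$ by $O(\Gamma^2)$.

Use the equilibria $X^0,X^1$ of $H_0,H_1$, scaled to equal $1$ at their sources, as a test vector in Lemma 4.3(2). For both $\mathcal E$ and $\mathcal A$, the maximal partial equilibrium then has
$$
\delta\le U_{m+2}+O(\Gamma^2)\le2U_{m+2}.
$$
Each added arc leaves a source or joins a hub to a higher hub in the same copy. The proof of Lemma 6.3 therefore applies within each copy, and the support is a union of copies.

*Part (1).* We claim that $\mathcal E$ has an equilibrium exactly when $\delta_1<\delta_0$.

Suppose that it has one, with defect $\delta$. No arc enters copy $1$ from outside, so its restriction to $H_1$ has $r\ge-\delta-O(\Gamma^2)$. No arc leaves copy $0$, so its restriction to $H_0$ has $r\le-\delta+O(\Gamma^2)$. Lemma 4.3(1) gives $\delta_1\le\delta_0+O(\Gamma^2)$. Since the defects differ by at least $\Gamma$, we have $\delta_1<\delta_0$.

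Conversely, suppose that $\delta_1\le\delta_0-\Gamma$ and that the maximal partial equilibrium $X$ is not positive. Its support must be copy $0$, and Lemma 4.3(1) gives $\delta\ge\delta_0-O(\Gamma^2)$. Extend $X$ to copy $1$ by a sufficiently small multiple of $X^1$. The resulting vector has $r\ge-\delta$ on copy $0$, and $r\ge-\delta_1-O(\Gamma^2)>-\delta$ on copy $1$. This contradicts Lemma 4.3(2). The claim follows, and Proposition 3.3 gives part (1).

*Part (2).* In $\mathcal A$ each copy sends an arc to the other. The maximal partial equilibrium $X$ is therefore positive.

By symmetry, suppose that $\delta_1\le\delta_0-\Gamma$, and let $t=X_{s^1}/X_{o^0}$. The restriction of $X$ to $H_1$ has $r\le-\delta+O(\Gamma^2+t)$. Its restriction to $H_0$ has $r\ge-\delta-O(\Gamma^2+t)$. By Lemma 4.3(1),
$$
\Gamma\le\delta_0-\delta_1\le O(\Gamma^2+t).
$$
Thus $t\ge c\Gamma$, and (17) gives
$$
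X_{o^1}/X_{o^0}\ge c/\Gamma,\qquad X_{s^1}/X_{s^0}\ge c/\Gamma. \tag{18}
$$

Apply Proposition 3.3. The graph has $n=O(m^2)$ nodes, so $c/\Gamma\ge2^n$.

In Case I, the largest value of $x=X$ in each copy occurs at the end of the tail of $o$. Indeed, $o$ has the largest value in the core, and its tail has ratios no larger than those of the other tails. The tails of $o^0$ and $o^1$ have identical ratios. By (18), nodes in the classes of their two terminals satisfy the promise.

In Case II, the largest value of $x=X^{-1/q}$ in each copy occurs at the source. By (18), nodes in the classes of $s^0$ and $s^1$ satisfy the promise.

In either case, identifying the larger coefficient determines the sign of $\delta_0-\delta_1$, and hence whether $I>0$. ∎

## 7 Conclusion

On triangle-connected graphs, the singly exponential iteration bound for $p\ge0$ cannot be extended to any interval of negative exponents, even when existence is assumed. Unless PosSLP is in P, for each $p\in\mathcal P$ there is also no polynomial time test for existence and no polynomial time approximation with a fixed error below $1/2$. Regularity, bounded degree and the choice among the four triangle tensors do not remove these obstructions.

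These are worst-case results for the purely second order model. Adding the adjacency matrix with a fixed weight $\alpha>0$, as allowed in [1], gives $\lambda x_i\ge\alpha x_j$ on edges and so rules out doubly exponential spread.

We have not settled the harmonic mean $p=-1$, where $\gamma=1$ and our mechanism disappears. The exponents $p\in(-1,0)$ with $2^{-1/p}$ irrational also remain open.
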